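\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hatt}{\widehat{\tau}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Unbiased Regression Adjustment from Summary Statistics
in Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leave-one-out regression adjustment (LOORA) of Abadie, Ghadiri, Jadbabaie,
and JafariNodeh is exactly unbiased and has the large-sample variance of Lin's
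estimator, but it uses unit-level outcomes. This article determines how much of
that guarantee survives when outcomes are available only through the sufficient
statistics of one regression per arm. We consider a fixed number $k$ of
covariates with bounded fourth moments, under simple or complete assignment with
a common treatment probability bounded away from zero and one. A bias of smaller
order than $1/n$ then forces a first-order increase in mean squared error, unless
the leverage scores are nearly affine in the covariates. We find the sharp
constant for risk averaged over Gaussian coefficients and noise and maximized
over bounded nonlinear treatment effects. Under this criterion, with complete
assignment and Gaussian covariates, exactly unbiased location-equivariant
estimators can retain a share $(k-2)/k$ of Lin's variance reduction if $k\ge3$,
and none if $k\le2$. If the covariates are also reduced to means and covariances,
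then in a Gaussian linear model no such estimator improves on the difference in
means, on average over the slopes $\beta$ and $-\beta$, in finite samples and in
any dimension.
\end{abstract}

\section{Introduction}

Regression adjustment is the usual way to turn pretreatment information into
precision in a randomized controlled trial. Part of its appeal is that it needs
very little from the data. The analysis of covariance, the interacted regression
of Lin (2013), and the CUPED method for online experiments (Deng et al., 2013)
can all be computed from a table of means and covariances for each arm. Such
tables are easy to store and to share. The drawback, stressed by Freedman (2008),
is that these estimators have a bias of order $1/n$.

Abadie et al.\ (2025) remove this bias at no first-order cost. Their LOORA
estimators adjust each unit by a regression that omits it, and therefore return
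to the individual outcomes. It is natural to ask whether their result can be
strengthened, so that the output of one ordinary regression, processed in some
possibly nonlinear way, gives both exact unbiasedness and Lin's variance.

This article shows that in general it cannot, and measures the shortfall. We
study two levels of information.

First, suppose that only the means and covariances in each arm are available.
Under complete assignment and a Gaussian linear model, an exactly unbiased,
location-equivariant estimator cannot learn the slope. Whatever it gains over the
difference in means at slope $\beta$, it loses at $-\beta$
(Theorem~\ref{thm:moments}). This is a finite-sample statement, and it holds
however well the covariates predict the outcome.

Second, suppose that all covariates and assignments are available, and that only
the outcomes are summarized. We fix the number of covariates $k$, bound their
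fourth moments, and keep the treatment probability away from zero and one.
Removing the bias now has a first-order cost unless leverage is nearly affine in
the covariates (Proposition~\ref{prop:bounded}). For a risk that averages over
Gaussian coefficients and noise, Theorem~\ref{thm:frontier} gives the sharp cost
of removing any given fraction of the bias, and an explicit estimator attains it.
For equivariant estimators under complete assignment, with a symmetric limiting
covariate distribution and a convergence condition, the answer is simple
(Theorem~\ref{thm:equiv}):
\[
\text{attainable share of Lin's variance reduction}
=\frac{\text{harmonic mean of the leverage scores}}
       {\text{arithmetic mean of the leverage scores}}.
\]
Here leverage is computed from the centered covariates. In the Gaussian case the
share is zero for $k\le2$ and $(k-2)/k$ for $k\ge3$.

Finally, Theorem~\ref{thm:extra} identifies the missing information. Among fixed
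linear summaries of the outcomes, what must be added in order to reproduce LOORA
to first order is the sum, in each arm, of leverage times outcome.

\subsection{Related Work}

Exactly unbiased regression-type estimators go back to survey sampling (Mickey,
1959; Williams, 1961). For experiments, Aronow and Middleton (2013), Wu and
Gagnon-Bartsch (2018), Ghadiri et al.\ (2023), and Abadie et al.\ (2025) obtain
unbiasedness by holding observations out. Spiess (2025) shows that unbiased
estimators have a leave-one-out or leave-two-out representation. That
representation does not by itself say which statistics are needed. The unbiased
estimators in Section~\ref{sec:single} must have it, and yet they use the
outcomes only through regression sums.

The closest results are bias corrections. Lin (2013) and Lei and Ding (2021) give
the leading bias of the interacted regression, which is a covariance between
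leverage and residuals. Chang, Middleton, and Aronow (2024) remove the bias
exactly with third-order sample moments, and Zhao et al.\ (2024) remove its
leading term by deleting the diagonal of the hat matrix. These articles show that
certain information beyond the regression is sufficient. We show that it is
necessary, and we find the best performance without it. We know of no earlier
lower bound of this kind. Our estimators use the same device as these
corrections, which is to subtract an unbiased estimate of the bias. The new step
is to distort the adjustment, as little as possible, until its bias can be
estimated from the regression sums.

Tan (2014) and Kelley and Wager (2026) compare particular adjusted estimators at
second order. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) develop minimax
theory for randomized experiments, and Cytrynbaum (2026) bounds what covariate
balancing can achieve. The obstacle studied here is different, since it comes
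from summarizing the outcomes.

Our proofs draw on two classical ideas. Godambe and Joshi (1965) bound the
variance of design-unbiased estimators on average over a model. Hammersley (1950)
and Chapman and Robbins (1951) turn a constraint on bias into a bound on variance
by comparing nearby distributions; see also Derumigny and Schmidt-Hieber (2023).
The factor $k-2$ arises through the vector field $x/\|x\|^2$, which is familiar
from James and Stein (1961).

\subsection{Notation}

For scalars, vectors, or matrices $r_1,\dots,r_n$, we write
$\av{r}=n^{-1}\sum_i r_i$. Operations inside $\av{\cdot}$ are performed unit by
unit. The Euclidean or Frobenius norm is $\|\cdot\|$, and
$\|Y\|_{L^j}=(\E\|Y\|^j)^{1/j}$. The first standard basis vector is $e_1$. For
arm $a\in\{0,1\}$, $n_a$ is its size, $\bar r_a$ is a sample mean, and $\cov_a$
is a sample covariance with divisor $n_a-1$.

The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on
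the dimensions, the bounds in the assumptions, and the fixed parameters of the
outcome model. They do not otherwise depend on $n$, the covariates, or the
estimator.

\section{Finite Population Framework}

Unit $i\in\{1,\dots,n\}$ has covariates $x_i\in\R^k$, potential outcomes
$y_i^{(1)},y_i^{(0)}$, and assignment $d_i\in\{0,1\}$. The covariates form the
rows of $X$. We observe $y_i=y_i^{(d_i)}$. The unit effects are
$\tau_i=y_i^{(1)}-y_i^{(0)}$, and the target is their average $\tau$.

Under \emph{simple assignment}, the $d_i$ are independent with a common mean $p$.
Under \emph{complete assignment}, a uniformly random set of $n_1=np$ units is
treated, with $n_1,n_0\ge2$. Put $q=1-p$. Let $N=n$ for the first design and
$N=n-1$ for the second. Define
\[
Z(r)=\av{(d-p)r},\qquad
m_i=qy_i^{(1)}+py_i^{(0)},\qquad
t_i=\frac qp\,y_i^{(1)}-\frac pq\,y_i^{(0)}.
\]
The pair $(m_i,\tau_i)$ determines the potential outcomes, since
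$y_i^{(1)}=m_i+p\tau_i$ and $y_i^{(0)}=m_i-q\tau_i$. The Horvitz--Thompson
estimator $\hatt_{\rm HT}=\av{dy}/p-\av{(1-d)y}/q$ satisfies
\begin{equation}\label{eq:ht}
\hatt_{\rm HT}-\tau=Z(m)/(pq).
\end{equation}
Under complete assignment it is the difference in means, $\hatt_{\rm DM}$.

Bias always refers to the assignment alone, with the population held fixed. An
estimator is \emph{exactly unbiased} if its bias is zero for all real potential
outcomes. It is \emph{location equivariant}, or simply equivariant, if adding
constants $s_1$ and $s_0$ to the treated and control outcomes changes it by
$s_1-s_0$. We consider two classes of estimators.
\begin{itemize}
\item A \emph{moment estimator} is a measurable function of the sample mean and
covariance matrix of $(x_i,y_i)$ in each arm.
\item A \emph{single-fit estimator} is a measurable function of $X$, $d$, and
\begin{equation}\label{eq:sums}
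\sum_{i:d_i=a}y_i,\qquad\sum_{i:d_i=a}x_iy_i,\qquad\sum_{i:d_i=a}y_i^2,
\qquad a=0,1.
\end{equation}
\end{itemize}
The analysis of covariance and Lin's estimator are equivariant moment estimators.
The single-fit class is larger. It includes ridge, lasso, and stepwise
adjustments tuned by an information criterion, together with any correction
computed from the fitted coefficients, the residual variances, and the full
covariate matrix.

\section{Regression Adjustment from Means and Covariances}

Consider a model that is favorable to regression. Let $x_i\sim N(0,\Sigma)$ and
$\nu_i\sim N(0,1)$ be mutually independent, and set
\begin{equation}\label{eq:gauss}
y_i^{(0)}=x_i^\top\beta+\sigma\nu_i,\qquad y_i^{(1)}=y_i^{(0)}+\tau,
\qquad\sigma>0.
\end{equation}
Define the excess risk of an equivariant estimator as
\[
\rho(\beta)=npq\,\E_\beta(\hatt-\tau)^2-\sigma^2 .
\]
The difference in means has $\rho(\beta)=\|\beta\|_\Sigma^2$, where
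$\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. Adjustment by the true slope has
$\rho(\beta)=0$.

\begin{theorem}\label{thm:moments}
Under complete assignment, let $\hatt$ be an equivariant moment estimator that is
exactly unbiased for every covariate matrix. In model \eqref{eq:gauss}, $\rho$
takes values in $[0,\infty]$, and for all $\beta,\beta'\in\R^k$,
\[
\sqrt{\rho(\beta)}+\sqrt{\rho(\beta')}\ \ge\ \|\beta-\beta'\|_\Sigma .
\]
In particular, $\{\rho(\beta)+\rho(-\beta)\}/2\ge\|\beta\|_\Sigma^2$.
\end{theorem}

Adjustment by a coefficient $\beta_0$ chosen before the experiment has
$\rho(\beta)=\|\beta-\beta_0\|_\Sigma^2$. It attains equality whenever $\beta_0$
lies on the segment from $\beta$ to $\beta'$. Thus, at any two slopes, an
estimator covered by the theorem does no better than some fixed guess, even when
the data distinguish the two slopes almost perfectly.

The proof adds a small quadratic term to the response in one arm. To first order,
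the covariances register this term as a change of slope proportional to the
covariate imbalance. An estimator that follows the slope therefore acquires a
bias. All proofs are in the appendix.

\section{Regression Adjustment from a Single Fit}\label{sec:single}

We now hold the covariates fixed and let the estimator see all of them. The
following assumptions apply throughout this section.

\begin{assumption}[positivity]\label{as:p}
$p_0\le p\le1-p_0$ for a fixed $p_0>0$.
\end{assumption}

\begin{assumption}[covariates]\label{as:x}
The dimension $k$ is fixed, $\av{x}=0$, $\av{xx^\top}=I$, and
$\av{\|x\|^4}\le L$ for a fixed $L$.
\end{assumption}

Centering and standardizing do not change the single-fit class. Put
\[
f_i=(1,x_i^\top)^\top,\qquad \ell_i=\|x_i\|^2 .
\]
Then $\ell_i/n$ is the leverage score of unit $i$, and $\av{\ell}=k$. Let
$\ell^\perp$ be the residual from the least-squares regression of $\ell$ on $f$.
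The leading bias of Lin's estimator (see Lei and Ding, 2021) is
\[
F=-\av{\ell^\perp t}/N .
\]
Our bounds involve a weighted version of the same regression. For $\delta>0$, let
\begin{equation}\label{eq:Lambda}
\Lambda_\delta=\min_{v\in\R^{k+1}}
\Big\langle\frac{(\ell-f^\top v)^2}{\ell+\delta}\Big\rangle\in[0,k],
\qquad w_i=\frac{\ell_i-f_i^\top v}{\ell_i+\delta},
\end{equation}
where $w_i$ is evaluated at the minimizer. We have $\Lambda_\delta=0$ exactly
when leverage is affine in the covariates, as it is for a saturated set of
indicators.

\subsection{A Lower Bound for Bounded Coefficients}

Let $\mathcal P$ contain the populations with $m_i=f_i^\top\theta$ and
$\tau_i=f_i^\top\psi+u_i$, where every entry of $\theta$, $\psi$, and $u$ lies in
$[-1,1]$.

\begin{proposition}\label{prop:bounded}
Under Assumptions \ref{as:p} and \ref{as:x} and either design, every single-fit
estimator satisfies
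\[
n\sup_{\mathcal P}|\Bias(\hatt)|
+\sup_{\mathcal P}\sqrt{n\,\E(\hatt-\tau)^2}\ \ge\ \Lambda_1/C-Cn^{-1/2}.
\]
\end{proposition}

If the covariates are bounded, these populations meet the assumptions of Abadie
et al.\ (2025). By their Theorem~1, LOORA-HT with an intercept and no penalty has
variance $O(n^{-2})$ on $\mathcal P$ under simple assignment, because the
regression fits $m$ exactly. If $\Lambda_1$ stays away from zero, a single-fit
estimator with bias uniformly $o(1/n)$ has worst-case mean squared error of order
at least $1/n$ on the same set.

\subsection{The Sharp Trade-off between Bias and Precision}

To obtain a sharp constant, we average over populations. Let
\begin{equation}\label{eq:model}
m_i=f_i^\top\theta+\sigma\nu_i,\qquad \tau_i=f_i^\top\psi+u_i ,
\end{equation}
where $\theta$, $\psi$, and $\nu$ are independent of one another and of $d$. The
prognostic coefficients are $\theta=(\alpha,\beta^\top)^\top\sim N(0,V)$, with
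$V=\operatorname{diag}(1/\delta,I_k)$. The effect coefficients $\psi$ have any
fixed nondegenerate Gaussian law. The noise is $\nu\sim N(0,I_n)$, and
$\sigma\ge0$. The nonlinear part of the treatment effect is a fixed vector in
\[
\cU=\{u\in\R^n:\av{fu}=0,\ \max_i|u_i|\le\eta\},
\]
where $\eta>0$ is fixed but may be arbitrarily small. The risk is
\[
\cR(\hatt)=npq\,\sup_{u\in\cU}\E(\hatt-\tau)^2 .
\]
Adjustment by the true $\theta$ has risk $\sigma^2$, which corresponds to the
large-sample variance of Lin's estimator and LOORA. Under complete assignment,
the difference in means has risk $\sigma^2+kn/(n-1)$. The variance reduction at
stake is therefore $k$.

For $b\in[0,1]$, let $\mathcal C_b$ be the class of single-fit estimators with
$|\Bias(\hatt)|\le b|F|$ for all potential outcomes. Thus $\mathcal C_0$ is the
exactly unbiased class.

To define the optimal estimator, let
\[
\widetilde\theta=\frac qp\av{dfy}+\frac pq\av{(1-d)fy},\qquad
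\widehat t_i=\Big(\frac{q\,d_i}{p^2}-\frac{p(1-d_i)}{q^2}\Big)y_i .
\]
These are unbiased for $\av{fm}$ and $t_i$. Given vectors $g_i$ and scalars
$s_i$, set
\begin{equation}\label{eq:family}
\hatt(g,s)=\hatt_{\rm HT}-\frac{Z(g)^\top\widetilde\theta}{pq}
+\frac{\av{s\,\widehat t\,}}{N}.
\end{equation}
Let $\hatt_b$ be \eqref{eq:family} with
\begin{equation}\label{eq:g}
g_i=f_i-(n-N)e_1-(1-b)\,w_iV^{-1}f_i ,
\end{equation}
and with $s_i$ the fitted value from the least-squares regression of
$g_i^\top f_i$ on $f_i$. Because $s_i$ is affine in $x_i$, this is a single-fit
estimator.

\begin{theorem}\label{thm:frontier}
Suppose that Assumptions \ref{as:p} and \ref{as:x} hold. Under either design and
model \eqref{eq:model}, for every $b\in[0,1]$,
\[
\inf_{\hatt\in\mathcal C_b}\cR(\hatt)
=\sigma^2+(1-b)^2\Lambda_\delta+O(n^{-1/2}).
\]
The estimator $\hatt_b$ has bias exactly $bF$ in every population, and its risk
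has the same expansion.
\end{theorem}

The leading cost $(1-b)^2\Lambda_\delta$ does not depend on the noise level, the
treatment probability, or the size of the treatment effects. The vector $w$
appears on both sides of the proof. It gives the optimal distortion in
\eqref{eq:g}, and a multiple of it is the least favorable $u$.

\subsection{Equivariant Estimators and the Number of Covariates}

The error of an equivariant estimator does not depend on the level $\alpha$ of
the outcomes. Theorem~\ref{thm:frontier} therefore applies to it for every
$\delta$, and we may let $\delta$ decrease to zero.

The matching estimator has a simple form. Under complete assignment, for
$g_i\in\R^k$ with $\av{g}=0$, define
$\hatt_{\rm eq}(g)=\widehat\mu_1-\widehat\mu_0$, where
\begin{equation}\label{eq:eqfamily}
\widehat\mu_a=\bar y_a-\bar g_a^\top\cov_a(x,y)
+\frac{n-n_a}{n_a(n-2)}\cov_a(g^\top x,y).
\end{equation}
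If all $\ell_i>0$, let $\gamma$ minimize $\av{(1+\gamma^\top x)^2/\ell}$, call
the minimum $1/H$, and set
\begin{equation}\label{eq:inv}
g_i^*=H\,(1+\gamma^\top x_i)\,\frac{x_i}{\|x_i\|^2}.
\end{equation}
For a symmetric set of covariates, $\gamma=0$ and $H$ is the harmonic mean of the
$\ell_i$. The estimator then measures imbalance in the covariates after inverting
them in a sphere.

\begin{theorem}\label{thm:equiv}
Suppose that Assumptions \ref{as:p} and \ref{as:x} hold, and consider complete
assignment and model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If all $\ell_i>0$, then $\hatt_{\rm eq}(g^*)$ is an exactly unbiased,
equivariant, single-fit estimator, and
\[
\cR(\hatt_{\rm eq}(g^*))\le\sigma^2+k-\frac1{\av{1/\ell}}+Cn^{-1/2}.
\]
\item[(b)] Let the empirical distribution of the $x_i$ converge weakly to $P$,
and put $J=\int\|x\|^{-2}\,dP\in(0,\infty]$. If $P$ is invariant under
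$x\mapsto-x$, or if $J=\infty$, then every sequence of exactly unbiased,
equivariant, single-fit estimators satisfies
\[
\liminf_{n\to\infty}\cR(\hatt)\ge\sigma^2+k-1/J .
\]
\end{enumerate}
\end{theorem}

In the setting of part (b), the two bounds agree whenever $\av{1/\ell}\to J$, and
the attainable share of the variance reduction is $1/(kJ)$.

If $k\le2$ and $P$ has a density bounded away from zero near its mean, then
$J=\infty$. No estimator in the class then improves on the difference in means to
first order. If $P$ is Gaussian and $k\ge3$, then $J=1/(k-2)$ and the share is
$(k-2)/k$. Exact unbiasedness costs the variance reduction of two covariates.

For a standardized Gaussian sample with $k\ge3$, the condition $\av{1/\ell}\to J$
holds in probability. Indeed, $\ell_i/(n-1)$ has the
$\operatorname{Beta}(k/2,(n-1-k)/2)$ law, so $\E\av{1/\ell}\le1/(k-2)$, while
weak convergence gives $\liminf\av{1/\ell}\ge1/(k-2)$ almost surely.

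\subsection{Which Additional Statistics Are Needed}\label{sec:extra}

Suppose that more outcome sums are released. Extend $f_i$ to a vector in $\R^K$,
with $K$ fixed, whose first $k+1$ entries are $(1,x_i^\top)$. We require that the
$f_i$ be nonrandom, that $\av{ff^\top}=I$, and that $\av{\|f\|^4}$ be bounded. An
\emph{$f$-summary estimator} is a measurable function of the $f_i$, the
assignments, and the sums of $f_iy_i$ and $y_i^2$ in each arm.

Let $f_i^\circ=(1,x_i^\top,0,\dots,0)^\top$. The oracle adjustment for $x$, which
Lin's estimator and LOORA approximate, is
\[
\hatt^{\,\circ}=\hatt_{\rm HT}-Z(f^\circ)^\top\av{fm}/(pq).
\]
We use model \eqref{eq:model} and the set $\cU$ with the extended $f_i$, and with
any fixed positive definite $V$. Put $\omega_i=f_i^\top V^{-1}f_i$, keep
$\ell_i=\|x_i\|^2$, and define
\begin{equation}\label{eq:Lgen}
\Lambda=\min_{v\in\R^K}\av{(\ell-f^\top v)^2/\omega},\qquad
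w_i=(\ell_i-f_i^\top v)/\omega_i ,
\end{equation}
with $w_i$ again evaluated at the minimizer. This extends \eqref{eq:Lambda}.

\begin{theorem}\label{thm:extra}
In this setting, under Assumptions \ref{as:p} and \ref{as:x} and either design,
\[
\inf_{\hatt}\ \sup_{u\in\cU}\ npq\,\E(\hatt-\hatt^{\,\circ})^2
=\Lambda+O(n^{-1/2}),
\]
where the infimum is over exactly unbiased $f$-summary estimators.
\end{theorem}

First-order equivalence to the oracle in this sense is possible if and only if
$\Lambda\to0$, that is, if and only if the released features asymptotically span
the leverage scores.

\section{Discussion}

Table~\ref{tab} collects the results for Gaussian covariates. Its last row is
attained by \eqref{eq:eqfamily} with $g_i=x_i$ (Lemma~\ref{lem:eq}), which is a
bias correction of the type in Chang, Middleton, and Aronow (2024).

\begin{table}[ht]
\centering
\caption{Largest limiting share of Lin's variance reduction for exactly unbiased,
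equivariant estimators. Assignment is complete, covariates are standard Gaussian,
and risk is averaged over standard Gaussian slopes. The first row uses model
\eqref{eq:gauss}, and the other rows use $\cR$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Information available & $k\le2$ & $k\ge3$\\
\midrule
Means and covariances in each arm & $0$ & $0$\\
$X$, $d$, and the sums \eqref{eq:sums} & $0$ & $(k-2)/k$\\
The same, and $\sum\ell_iy_i$ in each arm & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The role of leverage.}
The variance of LOORA is inflated by units of high leverage, which is why Abadie
et al.\ (2025) regularize. The obstacle in Theorem~\ref{thm:equiv} comes from
units of low leverage, since these dominate a harmonic mean. It persists when all
leverage scores are of order $1/n$.

\paragraph{Scope of the bounds.}
The bounds concern mean squared error. They do not rule out an unbiased estimator
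that has Lin's limiting distribution but makes large errors on rare assignments.
The constants in Section~\ref{sec:single} are averages over coefficients, so an
estimator may do better at a favored slope. Theorem~\ref{thm:extra} concerns
fixed features and does not cover the random folds of cross-fitting.

\section{Conclusion}

Unless leverage is nearly affine in the covariates, the combination of exact
unbiasedness and Lin's variance that LOORA achieves cannot be obtained from the
sufficient statistics of one regression. With those statistics alone, removing a
bias of order $1/n$ adds a variance of order $1/n$, far more than the squared
bias that is removed. An analyst limited to these statistics has good reason to
accept the bias. A data holder can avoid the trade-off by releasing one
leverage-weighted sum per arm. The sharp constants for a growing number of
covariates, and for unequal treatment probabilities, are not determined here.

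\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abadie, A., M. Ghadiri, A. Jadbabaie, and M. JafariNodeh (2025). Unbiased
regression-adjusted estimation of average treatment effects in randomized
controlled trials. arXiv:2511.03236.
\item Aronow, P. M., and J. A. Middleton (2013). A class of unbiased estimators
of the average treatment effect in randomized experiments. \emph{Journal of
Causal Inference} 1, 135--154.
\item Chang, H., J. A. Middleton, and P. M. Aronow (2024). Exact bias correction
for linear adjustment of randomized controlled trials. \emph{Econometrica} 92,
1503--1519.
\item Chapman, D. G., and H. Robbins (1951). Minimum variance estimation without
regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.
\item Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance
beyond low dimension. arXiv:2608.18057.
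\item Deng, A., Y. Xu, R. Kohavi, and T. Walker (2013). Improving the sensitivity
of online controlled experiments by utilizing pre-experiment data.
\emph{Proceedings of WSDM}, 123--132.
\item Derumigny, A., and J. Schmidt-Hieber (2023). On lower bounds for the
bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.
\item Freedman, D. A. (2008). On regression adjustments to experimental data.
\emph{Advances in Applied Mathematics} 40, 180--193.
\item Ghadiri, M., D. Arbour, T. Mai, C. Musco, and A. Rao (2023). Finite
population regression adjustment and non-asymptotic guarantees for treatment
effect estimation. \emph{NeurIPS}.
\item Godambe, V. P., and V. M. Joshi (1965). Admissibility and Bayes estimation
in sampling finite populations, I. \emph{Annals of Mathematical Statistics} 36,
1707--1722.
\item Hammersley, J. M. (1950). On estimating restricted parameters.
\emph{Journal of the Royal Statistical Society B} 12, 192--240.
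\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item James, W., and C. Stein (1961). Estimation with quadratic loss.
\emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Kelley, A., and S. Wager (2026). Higher-order asymptotics of
regression-adjusted estimators in randomized trials. arXiv:2610.32023.
\item Lei, L., and P. Ding (2021). Regression adjustment in completely randomized
experiments with a diverging number of covariates. \emph{Biometrika} 108,
815--828.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental
data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7,
295--318.
\item Mickey, M. R. (1959). Some finite population unbiased ratio and regression
estimators. \emph{Journal of the American Statistical Association} 54, 594--612.
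\item Spiess, J. (2025). Optimal estimation when researcher and social
preferences are misaligned. \emph{Econometrica}.
\item Sudijono, T., E. Dobriban, and E. Tchetgen Tchetgen (2026). Sharp minimax
theory for randomized experiments. arXiv:2608.13822.
\item Tan, Z. (2014). Second-order asymptotic theory for calibration estimators
in sampling and missing-data problems. \emph{Journal of Multivariate Analysis}
131, 240--253.
\item Williams, W. H. (1961). Generating unbiased ratio and regression
estimators. \emph{Biometrics} 17, 267--274.
\item Wu, E., and J. A. Gagnon-Bartsch (2018). The LOOP estimator: Adjusting for
covariates in randomized experiments. \emph{Evaluation Review} 42, 458--488.
\item Zhao, S., X. Wang, L. Liu, and X. Zhang (2024). Covariate adjustment in
randomized experiments motivated by higher-order influence functions.
arXiv:2411.08491.
\end{list}}

\appendix

\section{Randomization and Least-Squares Tools}

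Lemmas \ref{lem:w}, \ref{lem:family}, \ref{lem:dec}, and \ref{lem:cov} use the
general features and matrix $V$ of Section~\ref{sec:extra}. The single-fit case
is $f=f^\circ$, $\omega=\ell+\delta$, and $\Lambda=\Lambda_\delta$. We write
$O_{L^2}(r_n)$ for a random variable whose $L^2$ norm is at most $Cr_n$,
uniformly in $u\in\cU$. Put
\[
W=\sigma Z(\nu)/(pq),\qquad\text{so that}\qquad \E W^2=\sigma^2/(npq).
\]

\begin{lemma}\label{lem:Z}
For nonrandom scalars $r_i,r_i'$, we have $\E Z(r)=0$ and
$\E Z(r)^4\le4\av{r^2}^2/n^2$. Moreover,
$\E[Z(r)Z(r')]=pq\av{rr'}/N$, provided that $\av{r}=0$ or $\av{r'}=0$ in the case
of complete assignment.
\end{lemma}

\begin{proof}
Each $d_i$ has mean $p$ and variance $pq$. Distinct assignments have covariance
$0$ or $-pq/(n-1)$, according to the design. This gives the first two moments.
Under simple assignment,
$n^4\E Z(r)^4\le\sum r_i^4+3(\sum r_i^2)^2\le4n^2\av{r^2}^2$.

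Under complete assignment, centering $r$ leaves $Z(r)$ unchanged and does not
increase $\av{r^2}$. Then $nZ(r)$ is the total of a sample drawn without
replacement. By Hoeffding (1963, Theorem~4), the expectation of a continuous
convex function of this total is at most its value under sampling with
replacement. Hence
$n^4\E Z(r)^4\le n\av{r^4}+3n^2\av{r^2}^2\le4n^2\av{r^2}^2$.
\end{proof}

\begin{lemma}\label{lem:w}
The vector $w$ in \eqref{eq:Lgen} satisfies $\av{fw}=0$,
$\av{\ell w}=\av{\omega w^2}=\Lambda\le C$, and $\max_i|w_i|\le C$.
\end{lemma}

\begin{proof}
The normal equations are $\av{fw}=0$. They give
$\Lambda=\av{\omega w^2}=\av{(\ell-f^\top v)w}=\av{\ell w}$. We have
$\|f_i\|^2/C\le\omega_i\le C\|f_i\|^2$ and $1+\ell_i\le\|f_i\|^2$. By
orthogonality, $\Lambda+\av{(f^\top v)^2/\omega}=\av{\ell^2/\omega}\le C$. The
Cauchy--Schwarz inequality now yields
\[
\|v\|^2=\av{(f^\top v)^2}
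\le\av{(f^\top v)^2/\omega}^{1/2}\av{(f^\top v)^2\omega}^{1/2}\le C\|v\|.
\]
Thus $\|v\|\le C$, and $|w_i|\le C(\ell_i+\|f_i\|)/\|f_i\|^2\le C$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $g_i$ and $s_i$ be nonrandom, with $\|g_i\|\le C\|f_i\|$ and $\av{s^2}\le C$.
Under complete assignment, suppose also that $\av{g}=0$. Then $\hatt(g,s)$ has
bias $\av{(s-g^\top f)t}/N$. In model \eqref{eq:model},
\begin{align*}
\hatt(g,s)-\tau&=W+Z(f-g)^\top\theta/(pq)+O_{L^2}(n^{-1}),\\
\hatt^{\,\circ}-\tau&=W+Z(f-f^\circ)^\top\theta/(pq)+O_{L^2}(n^{-1}).
\end{align*}
\end{lemma}

\begin{proof}
By its definition, $\widetilde\theta=\av{fm}+Z(ft)$. For a fixed population,
Lemma~\ref{lem:Z} gives $\E[Z(g)^\top\widetilde\theta]=pq\av{g^\top f\,t}/N$. The
bias formula follows from \eqref{eq:ht} and $\E\widehat t_i=t_i$.

In the model, $\av{fm}=\theta+\sigma\av{f\nu}$ and
$Z(m)=Z(f)^\top\theta+\sigma Z(\nu)$. The remainder in the first expansion is
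therefore
\[
-\frac{\sigma Z(g)^\top\av{f\nu}}{pq}-\frac{Z(g)^\top Z(ft)}{pq}
+\frac{\av{s\,\widehat t\,}}{N}.
\]
The first term is $O_{L^2}(n^{-1})$, because $\av{f\nu}\sim N(0,I/n)$ is
independent of $d$. Given the outcomes, Lemma~\ref{lem:Z} and Cauchy--Schwarz
bound the second moment of the second term by $Cn^{-2}\av{\|f\|^2t^2}$. The
square of the third term is at most $Cn^{-2}\av{\widehat t^{\,2}}$. Both bounds
have expectation $O(n^{-2})$, since $\E(y_i^{(a)})^2\le C\|f_i\|^2$. For
$\hatt^{\,\circ}$, only the first term appears, with $f^\circ$ in place of $g$.
\end{proof}

\begin{lemma}\label{lem:eq}
Under complete assignment, let $g_i\in\R^k$ be nonrandom with $\av{g}=0$. Then
$\hatt_{\rm eq}(g)$ is equivariant and exactly unbiased. If
$\av{\|g\|^2}+\av{(g^\top x)^2}\le C$, then in the setting of
Theorem~\ref{thm:equiv},
\[
\cR(\hatt_{\rm eq}(g))=\sigma^2+\av{\|x-g\|^2}+O(n^{-1/2}).
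\]
\end{lemma}

\begin{proof}
Equivariance is immediate. Fix an arm $a$, and write
$r_i=y_i^{(a)}-\av{y^{(a)}}$. The covariance $\cov_a(x,y)$ is the sum of
$(x_i-x_j)(r_i-r_j)$ over pairs $i<j$ in the arm, divided by $n_a(n_a-1)$. Given
that $i$ and $j$ are in the arm, the mean of $\bar g_a$ is $\lambda_a(g_i+g_j)$,
where $\lambda_a=(n-n_a)/\{n_a(n-2)\}$. Since $g$, $x$, and $r$ are centered,
\begin{align*}
\E[\bar g_a^\top\cov_a(x,y)]
&=\frac{\lambda_a}{n(n-1)}\sum_{i,j}g_i^\top(x_i-x_j)(r_i-r_j)\\
&=\frac{\lambda_a}{n-1}\sum_ig_i^\top x_i\,r_i
=\lambda_a\,\E\cov_a(g^\top x,y).
\end{align*}
Thus $\E\widehat\mu_a=\av{y^{(a)}}$.

In the model, the last term of \eqref{eq:eqfamily} is $O_{L^2}(n^{-1})$ by
Cauchy--Schwarz. Also,
\[
\frac{n_1-1}{n_1}\cov_1(x,y)=\av{xy^{(1)}}+\frac{Z(xy^{(1)})-\bar y_1Z(x)}{p}.
\]
We have $\bar y_1^2\le\av{(y^{(1)})^2}/p$ and $\|y_i^{(1)}\|_{L^4}\le C\|f_i\|$.
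Lemma~\ref{lem:Z}, applied conditionally on the outcomes, therefore gives
$\|\cov_1(x,y)-\av{xy^{(1)}}\|_{L^4}\le Cn^{-1/2}$. The same holds in the control
arm. Since $\av{xm}=\beta+\sigma\av{x\nu}$, it follows that
\[
\|q\cov_1(x,y)+p\cov_0(x,y)-\beta\|_{L^4}\le Cn^{-1/2}.
\]
Using $\bar g_1=Z(g)/p$, $\bar g_0=-Z(g)/q$, and $Z(1)=0$, we obtain
\[
\hatt_{\rm eq}(g)-\tau=W+Z(x-g)^\top\beta/(pq)+O_{L^2}(n^{-1}).
\]
The two leading terms are uncorrelated, and Lemma~\ref{lem:Z} gives the risk.
\end{proof}

\section{Main Proofs}

\subsection{Proof of Theorem \ref{thm:moments}}

By equivariance, we may take $\tau=0$. Let $U=\hatt-\hatt_{\rm DM}$ and
$\Delta=\bar x_1-\bar x_0$, and let a dot denote a deviation from the arm mean.
The statistic $U$ has randomization mean zero in every population. It depends
only on $\bar x_1$, $\bar x_0$, and the two covariance matrices. Given $d$, the
means $\bar\nu_1,\bar\nu_0$ are centered and independent of $(X,\dot\nu)$, which
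determines $U$. Since
$\hatt=U+\Delta^\top\beta+\sigma(\bar\nu_1-\bar\nu_0)$ and
$1/n_1+1/n_0=1/(npq)$,
\begin{equation}\label{eq:rho}
\rho(\beta)=npq\,\E_\beta(U+\Delta^\top\beta)^2\ge0 .
\end{equation}
We may assume that $\rho(\beta)$ and $\rho(\beta')$ are finite. Put
$h=\beta'-\beta$. We will show that
\begin{equation}\label{eq:nolearn}
\E_{\beta'}[U\,h^\top\Delta]=\E_\beta[U\,h^\top\Delta].
\end{equation}

\paragraph{Step 1: Truncation.}
Let $U_M=U\one\{\|X\|\le M\}$. The indicator does not depend on $d$, and $\|X\|$
is determined by the covariate means and covariances. Hence $U_M$ has the
properties of $U$ listed above. For $r\in[0,1]$, let $\E_r$ refer to the slope
$\beta+rh$, and let $\varphi_r$ be the density of $y$ given $(X,d)$. Then
\[
\varphi_r=\varphi_0^{1-r}\varphi_1^{r}
\exp\{r(1-r)\|Xh\|^2/(2\sigma^2)\}.
\]
On $\{\|X\|\le M\}$, this is at most a constant times $\varphi_0+\varphi_1$. Thus
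$\sup_r\E_rU_M^2<\infty$. Square integrability justifies the differentiation of
Gaussian expectations below. With the bound on $X$, it also justifies the
interchanges of integrals.

\paragraph{Step 2: A quadratic perturbation.}
Fix $r$. Let $\kappa_i=\{h^\top(x_i-\av{x})\}^2$, which does not depend on $d$.
Add $s\kappa_i$ to each $y_i^{(1)}$. Unbiasedness gives $\E[U_M\mid X]=0$ for
every $s$. Differentiating at $s=0$ and then averaging over $X$ yields
\[
\E_r\Big[U_M\sum_{i:d_i=1}\kappa_i\nu_i\Big]=0 .
\]
In the treated arm, $x_i-\av{x}=\dot x_i+q\Delta$. Consequently,
\[
\sum_{i:d_i=1}\kappa_i\nu_i
=\bar\nu_1\sum_{i:d_i=1}\kappa_i
+\sum_{i:d_i=1}(h^\top\dot x_i)^2\dot\nu_i
+2q\,h^\top\Delta\sum_{i:d_i=1}(h^\top\dot x_i)\dot\nu_i .
\]
The product of $U_M$ with the first term has mean zero, by the independence of
$\bar\nu_1$. For the second term, replace $(\dot x_i,\dot\nu_i)$ by
$(-\dot x_i,-\dot\nu_i)$ throughout the treated arm, keeping the arm means fixed.
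Given $d$, this reflection preserves the joint Gaussian law. It preserves all
sample means and covariances, and hence $U_M$, but reverses the sign of the
second term. That product therefore has mean zero as well. The control arm is
handled in the same way, with $-p$ in place of $q$. We conclude that
\begin{equation}\label{eq:orth}
\E_r\Big[U_M\,h^\top\Delta\sum_{i:d_i=a}(h^\top\dot x_i)\dot\nu_i\Big]=0,
\qquad a=0,1.
\end{equation}

\paragraph{Step 3: Conclusion.}
The score for $r$ is $\sigma^{-1}\sum_i(h^\top x_i)\nu_i$. Its components along
$\bar\nu_1$ and $\bar\nu_0$ are uncorrelated with $U_Mh^\top\Delta$. Hence
\[
\frac{d}{dr}\E_r[U_M\,h^\top\Delta]
=\frac1\sigma\E_r\Big[U_M\,h^\top\Delta\sum_i(h^\top\dot x_i)\dot\nu_i\Big]=0
\]
by \eqref{eq:orth}. Integrate over $r\in[0,1]$, and let $M\to\infty$ by dominated
convergence at the two endpoints. This proves \eqref{eq:nolearn}, which implies
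\[
\E(h^\top\Delta)^2
=\E_{\beta'}[(U+\Delta^\top\beta')h^\top\Delta]
-\E_{\beta}[(U+\Delta^\top\beta)h^\top\Delta].
\]
The left side equals $\|h\|_\Sigma^2/(npq)$. Cauchy--Schwarz and \eqref{eq:rho}
give the first inequality of the theorem. The second follows by taking
$\beta'=-\beta$ and using the convexity of the square. \qed

\subsection{Two Lemmas for the Lower Bounds}

Fix $u\in\cU$. In \eqref{eq:model}, replace $u$ by $\varepsilon u$, where
$\varepsilon$ is an independent fair sign. For now, $(\theta,\psi)$ may have any
law independent of $(\varepsilon,\nu,d)$. For an $f$-summary estimator with
finite mean squared error, put
\[
R=\hatt-\tau,\qquad B=\E[\varepsilon R]=\E[\varepsilon\Bias(\hatt)].
\]
The idea is that $\varepsilon$ determines the sign of the bias of the ordinary
regression, while the summaries reveal very little about $\varepsilon$.

Let $A=Z(ff^\top)$, $z=Z(fu)$, and $\cE=\{\|A\|\le p_0/2\}$. Lemma~\ref{lem:Z}
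and Markov's inequality give
\begin{equation}\label{eq:mom}
\|A\|_{L^4}+\|z\|_{L^4}\le Cn^{-1/2},\qquad \Pr(\cE^c)\le Cn^{-2}.
\end{equation}
The normalized Gram matrices of the arms are
\[
G_1=\av{dff^\top}/p=I+A/p,\qquad G_0=\av{(1-d)ff^\top}/q=I-A/q .
\]
On $\cE$, their eigenvalues lie in $[1/2,3/2]$. On that event, the stacked
least-squares coefficients of the two arms are
\begin{equation}\label{eq:ols}
\widehat\vartheta=\vartheta+\varepsilon c+\zeta,\qquad
\vartheta=\binom{\theta+p\psi}{\theta-q\psi},\qquad
c=\binom{G_1^{-1}z}{G_0^{-1}z}.
\end{equation}
Here we used $\av{fu}=0$. The vector $\zeta=(\zeta_1,\zeta_0)$ collects the
least-squares coefficients of $\sigma\nu$. Given $d$, it is centered Gaussian,
with a covariance matrix $\Omega_d$ of norm at most $C\sigma^2/n$.

Let $M_a$ be the residual projection in arm $a$, acting on the entries in that
arm. The residual sums of squares are $\|M_1(pu+\sigma\varepsilon\nu)\|^2$ and
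$\|M_0(-qu+\sigma\varepsilon\nu)\|^2$. Given $d$, the vector $(M_1\nu,M_0\nu)$ is
symmetric and independent of $(\varepsilon,\vartheta,\zeta)$. Therefore the
residual sums of squares are independent of $(\varepsilon,\vartheta,\zeta)$ given
$d$. On $\cE$, the estimator is a function of $d$, $\widehat\vartheta$, and these
two sums. We call this collection $D$.

Since $\tau=e_1^\top\psi$, the difference of the fitted intercepts is
$\tau+\varepsilon\chi+\xi$, where
\[
\chi=e_1^\top(G_1^{-1}-G_0^{-1})z,\qquad \xi=e_1^\top(\zeta_1-\zeta_0).
\]
Off $\cE$, set $c$, $\chi$, and $\xi$ to zero, and let $D=d$. Then
\[
U=R\one_{\cE}-\varepsilon\chi-\xi
\]
is a function of $D$. Indeed, on $\cE$ it is the estimator minus the difference
of the fitted intercepts, and off $\cE$ it is zero.

\begin{lemma}\label{lem:dec}
We have $\|U\|_{L^2}\le\|R\|_{L^2}+C\sigma n^{-1/2}+Cn^{-1}$, and
\[
\E[\varepsilon U]=B+\av{\|f\|^2u}/n+O\big(n^{-1}\|R\|_{L^2}+n^{-3/2}\big).
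\]
\end{lemma}

\begin{proof}
On $\cE$, $G_1^{-1}-G_0^{-1}=-A/(pq)+O(\|A\|^2)$. Thus $|\chi|\le C\|A\|\|z\|$,
and $\|\chi\|_{L^2}\le C/n$ by \eqref{eq:mom}. Together with
$\|\xi\|_{L^2}\le C\sigma n^{-1/2}$, this proves the first claim.

Next, $Ae_1=Z(f)$. By \eqref{eq:mom} and H\"older's inequality, both
$\E[\|A\|^2\|z\|]$ and $\E[\|A\|\|z\|\one_{\cE^c}]$ are $O(n^{-3/2})$.
Lemma~\ref{lem:Z} therefore gives
\[
\E\chi=-\frac{\E[Z(f)^\top Z(fu)]}{pq}+O(n^{-3/2})
=-\frac{\av{\|f\|^2u}}{n}+O(n^{-3/2}).
\]
Finally, $\E[\varepsilon\xi]=0$ and
$|\E[\varepsilon R\one_{\cE^c}]|\le Cn^{-1}\|R\|_{L^2}$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $(\theta,\psi)$ have the Gaussian law of model \eqref{eq:model}, and put
$S=z^\top V^{-1}\theta$. If $\|R\|_{L^2}\le Cn^{-1/2}$, then
\[
n\,\E[RS]=\av{\|f\|^2u}+nB+O(n^{-1/2}),\qquad
npq\,\E[RW]=\sigma^2+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dec}, $\|U\|_{L^2}\le Cn^{-1/2}$. Let $\Gamma$ be the
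covariance matrix of $\vartheta$, and let $\Gamma_d=\Gamma+\Omega_d$. Their
inverses are bounded, and $\|\Gamma_d^{-1}-\Gamma^{-1}\|\le C/n$ on $\cE$.

\emph{First identity.} By \eqref{eq:ols} and Bayes' rule, on $\cE$,
\[
\E[\varepsilon\mid D]=\tanh T,\qquad
T=c^\top\Gamma_d^{-1}(\widehat\vartheta-\E\vartheta).
\]
Set $T=0$ off $\cE$. Let $c^*=(z^\top,z^\top)^\top$. Shifting $\vartheta$ by
$c^*$ is the same as shifting $(\theta,\psi)$ by $(z,0)$. Since $\theta$ and
$\psi$ are independent, $S=c^{*\top}\Gamma^{-1}(\vartheta-\E\vartheta)$. Thus, on
$\cE$,
\[
T-S=\{\Gamma_d^{-1}(c-c^*)+(\Gamma_d^{-1}-\Gamma^{-1})c^*\}^\top
(\vartheta-\E\vartheta)+c^\top\Gamma_d^{-1}(\varepsilon c+\zeta).
\]
There, $\|c-c^*\|\le C\|A\|\|z\|$ and $\|c\|\le C\|z\|$. By \eqref{eq:mom},
$(T-S)\one_{\cE}=O_{L^2}(n^{-1})$. Also $\|S\|_{L^4}\le Cn^{-1/2}$, so
$S\one_{\cE^c}$ and $S^2$ are both $O_{L^2}(n^{-1})$. The inequality
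$|\tanh T-S|\le|T-S|+S^2$ now shows that $\tanh T=S+O_{L^2}(n^{-1})$. Hence
\[
\E[\varepsilon U]=\E[U\tanh T]=\E[US]+O(n^{-3/2})=\E[RS]+O(n^{-3/2}).
\]
The last step uses the bound on $S\one_{\cE^c}$ and the identity
$\E[(\varepsilon\chi+\xi)S]=0$, which holds because $\theta$ is centered and
independent of $(d,\varepsilon,\nu)$. Lemma~\ref{lem:dec} completes the argument.

\emph{Second identity.} On $\cE$,
\[
\xi=\frac\sigma n\sum_i\nu_i\,e_1^\top
\Big(\frac{d_i}{p}G_1^{-1}-\frac{1-d_i}{q}G_0^{-1}\Big)f_i ,
\]
and $W$ is the same expression with each $G_a$ replaced by $I$. Thus
$\E[(\xi-W)^2\mid d]$ is at most $C\|A\|^2/n$ on $\cE$, and at most $C/n$ off
$\cE$. This gives $\xi=W+O_{L^2}(n^{-1})$. By Gaussian conditioning, on $\cE$,
\[
\E[\zeta\mid D,\varepsilon]
=\Omega_d\Gamma_d^{-1}(\vartheta-\E\vartheta+\zeta).
\]
Since $\|\Omega_d\|\le C/n$, Jensen's inequality yields
$\E[\xi\mid D]=O_{L^2}(n^{-1})$. Hence $\E[U\xi]=O(n^{-3/2})$. As
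$\E[\varepsilon\chi\xi]=0$, we obtain
\[
\E[RW]=\E[R\xi]+O(n^{-3/2})=\E\xi^2+O(n^{-3/2})=\E W^2+O(n^{-3/2}).\qedhere
\]
\end{proof}

In the lower bounds that follow, we take $u=\eta_0w$. By Lemma~\ref{lem:w}, the
constant $\eta_0>0$ can be chosen independently of $n$ so that $\pm u\in\cU$. An
expectation over $\varepsilon$ is then at most the corresponding supremum over
$\cU$. For the Gaussian model, define
\begin{equation}\label{eq:Y}
Y=\frac{Z(fw)^\top V^{-1}\theta}{pq}=\frac{S}{\eta_0\,pq}.
\quad\text{Then}\quad
\E Y^2=\frac{\Lambda}{Npq},\qquad\E[YW]=0,
\end{equation}
by Lemmas \ref{lem:Z} and \ref{lem:w}.

\subsection{Proof of Proposition \ref{prop:bounded}}

Take $f=f^\circ$, $\sigma=0$, and $\delta=\eta=1$. We may assume that the
suprema are finite. Give $(\theta,\psi)$ a fixed density, supported in
$[-1,1]^{2k+2}$, whose square root is continuously differentiable. Every
resulting population lies in $\mathcal P$. The density $\pi$ of $\vartheta$
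satisfies $\int\|\nabla\sqrt\pi\|^2\le C$.

Given $d\in\cE$ and $\varepsilon=\pm1$, the density of $\widehat\vartheta$ is
$\pi_\pm=\pi(\cdot\mp c)$. Hence
$\E[\varepsilon\mid D]=(\pi_+-\pi_-)/(\pi_++\pi_-)$, evaluated at
$\widehat\vartheta$. Its second moment given $d$ is
\[
\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}
\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2
\le4\|c\|^2\int\|\nabla\sqrt\pi\|^2\le C\|z\|^2 .
\]
It follows that $|\E[\varepsilon U]|\le Cn^{-1/2}\|U\|_{L^2}$. By
Lemma~\ref{lem:w}, $\av{\|f\|^2u}=\av{(1+\ell)u}=\eta_0\Lambda_1$.
Lemma~\ref{lem:dec} now gives
\[
\eta_0\Lambda_1\le n|B|+C\sqrt n\,\|R\|_{L^2}+Cn^{-1/2}.
\]
Finally, $|B|$ and $\E R^2$ are at most the suprema over $\mathcal P$ of the
absolute bias and the mean squared error. \qed

\subsection{Proof of Theorem \ref{thm:frontier}}

\paragraph{Upper bound.}
By Lemma~\ref{lem:w}, the vectors \eqref{eq:g} meet the conditions of
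Lemma~\ref{lem:family}. They satisfy
\[
g_i^\top f_i=1-(n-N)+b\,\ell_i+(1-b)f_i^\top v .
\]
Hence $s-g^\top f=-b\ell^\perp$, and the bias is $bF$. Also
$\av{s^2}\le\av{(g^\top f)^2}\le C$. Since $(n-N)Z(1)=0$ under either design,
\[
\hatt_b-\tau=W+(1-b)Y+O_{L^2}(n^{-1}).
\]
Equation \eqref{eq:Y} gives the stated risk.

\paragraph{Lower bound.}
Let $\hatt\in\mathcal C_b$. We may assume that $\cR(\hatt)\le\sigma^2+k$, so that
Lemma~\ref{lem:cov} applies. Since $t_i=(q/p-p/q)m_i+\tau_i$,
\[
\av{\ell^\perp t}=\varepsilon\eta_0\Lambda_\delta
+\sigma(q/p-p/q)\av{\ell^\perp\nu}.
\]
The last term is $O_{L^2}(n^{-1/2})$. Therefore
$n|B|\le nb\,\E|F|\le b\eta_0\Lambda_\delta+Cn^{-1/2}$. Lemma~\ref{lem:cov} and
$\av{\|f\|^2u}=\eta_0\Lambda_\delta$ then yield
\[
npq\,\E[RY]\ge(1-b)\Lambda_\delta-Cn^{-1/2},\qquad
npq\,\E[RW]\ge\sigma^2-Cn^{-1/2}.
\]
Put $Q=W+(1-b)Y$. By $R^2\ge2RQ-Q^2$ and \eqref{eq:Y},
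\[
npq\,\E R^2\ge2\{\sigma^2+(1-b)^2\Lambda_\delta\}
-\{\sigma^2+(1-b)^2\Lambda_\delta\}-Cn^{-1/2},
\]
which is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

\paragraph{Part (a).}
The first-order condition for $\gamma$ is $\av{g^*}=0$. The quantity
$g_i^{*\top}x_i=H(1+\gamma^\top x_i)$ is affine in $x_i$, so
$\hatt_{\rm eq}(g^*)$ is a single-fit estimator. Direct calculation gives
$\av{\|g^*\|^2}=\av{g^{*\top}x}=H$. Hence $\av{\|x-g^*\|^2}=k-H$, and in
particular $H\le k$. Moreover, $H\gamma=\av{x\,(g^{*\top}x)}$ has norm at most
$\av{\ell^2}^{1/2}H^{1/2}$, so
$\av{(g^{*\top}x)^2}=H^2+\|H\gamma\|^2\le C$. Lemma~\ref{lem:eq} gives
equivariance, exact unbiasedness, and risk $\sigma^2+k-H+O(n^{-1/2})$. Comparison
with $\gamma=0$ shows that $H\ge1/\av{1/\ell}$.

\paragraph{Part (b).}
In \eqref{eq:Lambda}, write
$\ell-f^\top v=(\ell+\delta)-(\gamma_0+\gamma^\top x)$. The objective becomes
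\[
k+\delta-2\gamma_0+\av{(\gamma_0+\gamma^\top x)^2/(\ell+\delta)}.
\]
Minimizing over $\gamma$ and then over $\gamma_0$ gives
\[
\Lambda_\delta=k+\delta-1/J_{n,\delta},\qquad
J_{n,\delta}=\min_\gamma\av{(1+\gamma^\top x)^2/(\ell+\delta)}.
\]
The entries of $\av{ff^\top/(\ell+\delta)}$ are averages of bounded continuous
functions, so they converge. The fourth-moment bound ensures that $P$ has mean
zero and identity covariance, so the limiting matrix is positive definite. Hence
$J_{n,\delta}\to J_\delta$, where $J_\delta$ is defined in the same way under
$P$.

By equivariance, $\cR(\hatt)$ does not depend on $\delta$. For each fixed
$\delta>0$, Theorem~\ref{thm:frontier} therefore gives
\[
\liminf_n\cR(\hatt)\ge\sigma^2+k+\delta-1/J_\delta .
\]
It remains to show that $J_\delta\to J$ as $\delta\downarrow0$. If $P$ is
symmetric, the minimizer is $\gamma=0$, and monotone convergence applies.

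Now let $J=\infty$, and suppose that $J_\delta$, which increases as $\delta$
decreases, stays bounded. For $\delta\le1$, the objective dominates the coercive
objective at $\delta=1$. The minimizers are thus bounded, and converge to some
$\gamma$ along a subsequence. By Fatou's lemma,
$\int(1+\gamma^\top x)^2\|x\|^{-2}\,dP<\infty$. The numerator is at least $1/4$
near the origin, so $J<\infty$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:extra}}

For the upper bound, take $g_i=f_i^\circ-(n-N)e_1-w_iV^{-1}f_i$ and
\[
s_i=g_i^\top f_i=1-(n-N)+f_i^\top v .
\]
Then $\hatt(g,s)$ is an $f$-summary estimator. By Lemma~\ref{lem:family}, it is
exactly unbiased, and $\hatt(g,s)-\hatt^{\,\circ}=Y+O_{L^2}(n^{-1})$. The bound
follows from \eqref{eq:Y}.

For the lower bound, we may assume that
$npq\,\E(\hatt-\hatt^{\,\circ})^2\le\Lambda$ at $\pm u$. Lemma~\ref{lem:family}
then gives $\|R\|_{L^2}\le Cn^{-1/2}$, so Lemma~\ref{lem:cov} applies with $B=0$.
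Lemmas \ref{lem:Z} and \ref{lem:family} also give
\[
n\,\E[(\hatt^{\,\circ}-\tau)S]
=\frac{n\,\E[Z(f-f^\circ)^\top z]}{pq}+O(n^{-1/2})
=\av{\|f-f^\circ\|^2u}+O(n^{-1/2}).
\]
Subtract this from the first identity of Lemma~\ref{lem:cov}. Since
$\|f_i\|^2-\|f_i-f_i^\circ\|^2=1+\ell_i$, we obtain
\[
npq\,\E[(\hatt-\hatt^{\,\circ})Y]=\av{(1+\ell)w}+O(n^{-1/2})
=\Lambda+O(n^{-1/2}).
\]
The inequality
$(\hatt-\hatt^{\,\circ})^2\ge2(\hatt-\hatt^{\,\circ})Y-Y^2$ and \eqref{eq:Y}
complete the proof. \qed

\end{document}
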